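# Exact minimax rates for localising abrupt changes in a bounded Poisson intensity from a class of finite pseudo-dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson process is observed with intensity λ with respect to $L\mu$, where μ is known. The function λ belongs to a class of finite pseudo-dimension, with values in $[a,b]\subset(0,\infty)$. We consider the minimax family-wise separation rate for testing all simple hypotheses, and the minimal diameter of a confidence set. Both squared quantities equal twice the largest variance of a prior whose Laplace transform is dominated by that of the Poisson noise. This holds up to an arbitrarily small relative change of $L$ and an explicit remainder. The remainder is negligible when this variance is regularly varying and of larger order than $1/L$.

We give two applications. First, suppose that two unknown levels are separated by a region from an arbitrary nontrivial class, and that μ is least favourable. Then the squared rate has one of four orders: $1/L$, $\log\log L/L$, $\log L/L$ or $1$. We find the constant in the second case, and its upper limit in the third. Second, for step intensities on $[0,1]$ with at most $k\ge2$ jumps, $k$ fixed, testing homogeneity on all intervals at once has squared rate $(2b+o(1))\lfloor k/2\rfloor\log L/L$, as does the single test on $[0,1]$.

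## 1 Introduction

Let μ be a known measure of mass at most 1 on a space $\mathbb X$ whose singletons are measurable. We observe a Poisson process $N$ with intensity λ with respect to $L\mu$, where $L\ge1$, and denote its law by $P_\lambda$. The intensity belongs to a class $\mathcal S$ of measurable functions with values in a known interval $[a,b]$, $0<a<b$. We write $\|\cdot\|_2$ and $d_2$ for the norm and distance of $\mathbb L_2(\mu)$.

A hypothesis is a set of functions. A multiple test $\mathcal R$, possibly randomised, selects the rejected members of a collection $\mathcal H$ of hypotheses. Following [Fromont et al., 2016], put

$$\mathrm{FWER}(\mathcal R)=\sup_{\lambda\in\mathcal S}P_\lambda(\exists H\in\mathcal R:\ \lambda\in H),$$

$$\mathrm{FWSR}_\beta(\mathcal R)=\inf\Big\{r>0:\ \inf_{\lambda\in\mathcal S}P_\lambda\big(H\in\mathcal R\text{ whenever }d_2(\lambda,H)\ge r\big)\ge1-\beta\Big\}.$$

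The minimax Family-Wise Separation Rate $\mathrm{mFWSR}_{\alpha,\beta}(\mathcal H)$ is the infimum of $\mathrm{FWSR}_\beta(\mathcal R)$ subject to $\mathrm{FWER}(\mathcal R)\le\alpha$. Throughout, $\alpha,\beta>0$ are fixed and $\alpha+\beta<1$.

Let $\mathcal L_\alpha$ be the infimum of the numbers $r$ for which some $(1-\alpha)$-confidence set for λ always has diameter at most $r$. Rejecting the hypotheses that miss such a set shows that, for every $\mathcal H$,

$$\mathrm{mFWSR}_{\alpha,\beta}(\mathcal H)\le\mathcal L_{\alpha\wedge\beta}.\tag{1}$$

The collection of all simple hypotheses $\{\lambda\}$, $\lambda\in\mathcal S$, is denoted by $\mathcal H_{\rm all}$.

Fromont, Grela and Le Guével [Fromont et al., preprint] treat one jump on $[0,1]$ from a known baseline. Up to constants, they obtain the squared rate $1/L$ for a known height and $\log\log L/L$ for an unknown bounded height. These are also the detection rates of [Fromont et al., 2022]. Their work leads to three questions. Which feature of the model produces the iterated logarithm? Which other rates can occur? What happens when the baseline is unknown and there are several jumps?

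We answer these questions through one formula, stated in Section 2. It gives the rate with its exact constant for every μ and every bounded class of finite pseudo-dimension, up to a remainder. Section 3 deduces a classification of all classes of change regions. Section 4 treats several jumps, and Section 5 contains the proofs.

**Earlier work.** Local entropy bounds estimation rates up to constants [Le Cam, 1973], [Birgé, 2007]. For classification with bounded noise, [Zhivotovskiy and Hanneke, 2018] use it to bound the rates in terms of the VC dimension and the star number of [Hanneke and Yang, 2015]. The role of these two dimensions at a fixed jump height is therefore known. The orders of the risk for Gaussian step signals are given in [Gao et al., 2020].

Exact constants are known for particular models. Examples are sparse vectors [Donoho et al., 1992], the detection of geometric shapes and bumps [Arias-Castro et al., 2005], [Rivera and Walther, 2013], and the detection of change-points [Verzelen et al., 2023], [Jang and Walther, 2024].

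The closest results in spirit describe the Bayes error for planted subgraphs by first-moment conditions [Mossel et al., 2023], [Lee et al., 2025]. We are not aware of an earlier exact minimax constant that covers all classes of finite pseudo-dimension.

## 2 Minimax multiple test for localising a change in a class of finite pseudo-dimension

The pseudo-dimension of $\mathcal S$ is the VC dimension of the subgraphs $\{(x,t):t<\lambda(x)\}$, $\lambda\in\mathcal S$. In this section it is at most $d<\infty$. Set

$$D(\lambda,g)=\int\big(\lambda\log(\lambda/g)-\lambda+g\big)\,d\mu .$$

We call a finitely supported prior π on $\mathcal S$, with mean $c$, **$L$-sub-Poisson** if

$$E_\pi\exp\big(L[D(\lambda,c)-D(\lambda,g)]\big)\le1\quad\text{for all measurable }g:\mathbb X\to[a,b].\tag{2}$$

With $g=ce^u$, this reads

$$E_\pi\exp\Big(L\int u(\lambda-c)\,d\mu\Big)\le\exp\Big(L\int(e^u-1-u)\,c\,d\mu\Big).$$

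The right-hand side is the Laplace transform of the centred Poisson process with intensity $c$. Thus the prior fluctuates no more than the noise does. Define

$$V(L)=\sup\big\{E_\pi\|\lambda-c\|_2^2:\ \pi\text{ is }L\text{-sub-Poisson}\big\}.$$

By Jensen's inequality, $V$ is nonincreasing.

**Proposition 1** (Minimax lower bound). *Let $\varepsilon\in(0,1/2)$. There is a constant $C=C(a,b,d,\alpha,\beta,\varepsilon)$ such that, with $K=3+LV((1+\varepsilon)L)$,*

$$\min\big(\mathrm{mFWSR}_{\alpha,\beta}(\mathcal H_{\rm all}),\,\mathcal L_\alpha\big)^2\ \ge\ 2V((1+\varepsilon)L)-C\frac{\sqrt{K\log K}}{L}.$$

**Theorem 1** (Minimax upper bound). *Let $\varepsilon\in(0,1/2)$. There are constants $\theta\in(0,1/2)$ and $C$, depending only on $a,b,d,\alpha,\beta,\varepsilon$, such that, with $K=3+LV(\theta L)$ and for every collection $\mathcal H$,*

$$\max\big(\mathrm{mFWSR}_{\alpha,\beta}(\mathcal H),\,\mathcal L_\alpha\big)^2\ \le\ 2V((1-\varepsilon)L)+C\frac{\sqrt{K\log K}}{L}.$$

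In particular, if $V$ is regularly varying and $LV(L)\to\infty$, then

$$\mathrm{mFWSR}_{\alpha,\beta}(\mathcal H_{\rm all})^2\sim\mathcal L_\alpha^2\sim2V(L).$$

The quantity $V$ can be bounded by counting. Let $\mathcal E_\eta(L)$ be the supremum, over all centres and all radii $r\ge L^{-1/2}$, of the logarithm of the number of balls of radius $\eta r$ needed to cover the part of $\mathcal S$ in a ball of radius $r$.

**Proposition 2.** *If $3\eta^2<a/b$, then*

$$LV(L)\le1+\frac{2b\,(\mathcal E_\eta(L)+2)}{1-3\eta^2b/a}.$$

Finite pseudo-dimension gives $\mathcal E_\eta(L)=O(\log L)$. Hence the remainders above are always $O(\sqrt{\log L\,\log\log L}/L)$.

*Remark.* The procedure behind Theorem 1 is randomised and is obtained from the minimax theorem. We make no claim about its computational cost. For a collection other than $\mathcal H_{\rm all}$, Theorem 1 is only an upper bound.

## 3 Minimax multiple test for localising a change region with unknown levels

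Let $\mathcal G$ be a class of measurable sets containing a set other than $\varnothing$ and $\mathbb X$. Take

$$\mathcal S=\{y_0\mathbb 1_{G^c}+y_1\mathbb 1_G:\ G\in\mathcal G,\ y_0,y_1\in[a,b]\}.$$

Let $\Phi(n,k)$ be the largest number of distinct sets $(G\triangle G_0)\cap X$, $G\in\mathcal G$, that have at most $k$ elements. The maximum is over $G_0\in\mathcal G$ and over sets $X$ of at most $n$ points. Put

$$\mathfrak s=\sup_n\Phi(n,1)-1,\qquad\kappa=\sup_k\ \limsup_{n\to\infty}\frac{\log\Phi(n,k)}{\log n}.$$

The first number is the star number. It is at least the VC dimension of $\mathcal G$, and it equals 2 for half-lines and $\infty$ for intervals.

Write $r_L$ for the supremum of $\mathrm{mFWSR}_{\alpha,\beta}(\mathcal H_{\rm all})$ over all μ of mass at most 1.

**Theorem 2** (The four possible rates). *As $L\to\infty$, the following hold.*

1. *If $\mathcal G$ is finite, then $r_L^2\asymp1/L$.*
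2. *If $\mathcal G$ is infinite and $\mathfrak s<\infty$, then $r_L^2\sim4b\log\log L/L$.*
3. *If $\mathfrak s=\infty$ and $\mathcal G$ has VC dimension $d<\infty$, then $1\le\kappa\le d$ and*
$$4b\le\liminf\frac{Lr_L^2}{\log L}\le\limsup\frac{Lr_L^2}{\log L}=4b\kappa .$$
4. *If $\mathcal G$ has infinite VC dimension, then $(b-a)^2/2\le r_L^2\le(b-a)^2$.*

*The same statements hold for $\sup_\mu\mathcal L_\alpha$. The same four orders hold for the collection of hypotheses $H_B$: "λ is constant on $B$", where $B$ ranges over the measurable sets.*

So the iterated logarithm found for half-lines occurs exactly for the infinite classes of finite star number, and its constant does not depend on the class. No class has a worst-case rate strictly between two of these four orders.

## 4 Minimax multiple test for localising several jumps with an unknown baseline

Now let μ be the Lebesgue measure on $[0,1]$. Let $\mathcal S$ consist of the step functions with values in $[a,b]$ and at most $k$ jumps, where $k$ is fixed. Nothing is assumed about the heights or spacings of the jumps. Let $\mathcal H_{\rm int}$ be the collection of the hypotheses $H_I$, for all intervals $I$. Rejecting $H_I$ asserts that $I$ contains a jump.

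**Theorem 3** (Exact minimax rates). *As $L\to\infty$,*

$$\mathrm{mFWSR}_{\alpha,\beta}(\mathcal H_{\rm all})^2\sim\mathcal L_\alpha^2\sim\begin{cases}4b\log\log L/L&\text{if }k=1,\\[2pt]4b\lfloor k/2\rfloor\log L/L&\text{if }k\ge2.\end{cases}$$

*Moreover, for $k\ge2$,*

$$\mathrm{mFWSR}_{\alpha,\beta}(\mathcal H_{\rm int})^2\sim\mathrm{mFWSR}_{\alpha,\beta}(\{H_{[0,1]}\})^2\sim2b\lfloor k/2\rfloor\frac{\log L}{L}.$$

The middle term of the last display is the squared minimax separation rate for detection. Testing all intervals together therefore costs nothing, even in the leading constant.

## 5 Proofs

Put $\nu=L\mu$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathbb L_2(\nu)$. Write $\mathsf D=LD$ and $v(t)=LV(tL)$. Functions denoted by $f,g,h,c,m$ take values in $[a,b]$. The constant $C$ may change from line to line. In Sections 5.1 to 5.4 it depends only on $a,b,d,\alpha,\beta,\varepsilon$.

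For a random function $f$ with mean $\bar f$, we have

$$\frac{\|f-g\|^2}{2b}\le\mathsf D(f,g)\le\frac{\|f-g\|^2}{2a},\qquad E\,\mathsf D(f,g)=E\,\mathsf D(f,\bar f)+\mathsf D(\bar f,g).\tag{3}$$

The log-likelihood $\ell(g)=\int\log g\,dN-\int g\,d\nu$ satisfies

$$\ell(g)-\ell(f)=-\mathsf D(f,g)+\int\log\frac gf\,(dN-f\,d\nu),\qquad E_fe^{\ell(h)-\ell(g)}=\exp\int\frac{(h-g)(f-g)}{g}\,d\nu.\tag{4}$$

We use two standard facts.

**(B)** *Bernstein's inequality.* If $|u|\le C$, then $|\int u\,(dN-f\,d\nu)|\le C(\|u\|\sqrt x+x)$ with $P_f$-probability at least $1-2e^{-x}$.

**(VC)** [van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1]. A class of pseudo-dimension at most $d$ with envelope $F$ is covered by $(C/\eta)^C$ balls of radius $\eta\|F\|$, for $0<\eta\le1$. If the class is finite, then $E_f\sup_u|\int u\,(dN-f\,d\nu)|\le C\|F\|$. The Poisson form of the second bound follows from the i.i.d. form by conditioning on $N(\mathbb X)$.

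Applying at each $x$ a continuous nondecreasing map to the values $h(x)$ does not increase the pseudo-dimension.

### 5.1 Decomposition of a prior

For a finitely supported probability $w$ on functions, put

$$Z^t_w(f)=\sum_gw(g)e^{-t\mathsf D(f,g)},\qquad Z_w=Z_w^1.$$

Let $I$ denote mutual information. The first lemma is the optimality condition of rate-distortion theory [Blahut, 1972]. The criterion it optimises is related to the index of resolvability of [Barron and Cover, 1991].

**Lemma 1.** *Let $f\sim\pi$, where π is finitely supported on $\mathcal S$, and let $t>0$. One can couple $f$ with a variable $c$, taking finitely many values in the convex hull of $\operatorname{supp}\pi$, so that:*

- *given $c$, the law of $f$ is $tL$-sub-Poisson with mean $c$;*
- *$I(f;c)+tE\,\mathsf D(f,c)\le tE\,\mathsf D(f,g)$ for every fixed $g$.*

*Proof.* Maximise $E\log Z_w^t(f)$ over probabilities $w$ on the convex hull. By compactness and Carathéodory's theorem, there is a finitely supported maximiser $w$. Put

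$$\varphi(g)=\sum_f\pi(f)\,e^{-t\mathsf D(f,g)}/Z_w^t(f).$$

Differentiating in the direction of a point mass gives $\varphi\le1$ on the hull. Since $\sum_g w(g)\varphi(g)=1$, equality holds on the support of $w$.

For an arbitrary $g$, let $\bar g$ be the mean of the law proportional to the terms of $\varphi(g)$. Jensen's inequality and (3) give $\varphi(g)\le\varphi(\bar g)\le1$.

Give the pair $(f,c)$ the probability $\pi(f)w(c)e^{-t\mathsf D(f,c)}/Z_w^t(f)$. Its marginals are π and $w$. The bound $\varphi\le1$ is then exactly (2), with $tL$ in place of $L$, for the conditional law given $c$. By Jensen's inequality and (3), this forces $c$ to be the conditional mean. Finally,

$$I(f;c)+tE\,\mathsf D(f,c)=-E\log Z_w^t(f)\le tE\,\mathsf D(f,\bar f)\le tE\,\mathsf D(f,g).\qquad\square$$

**Lemma 2.** *Let $f\sim\pi$ be as in Lemma 1, and fix a function $c_0$ and $s\ge0$. Suppose that $E[\mathsf D(f,c_0)+\log Z_w(f)]\le s$ for every finitely supported $w$ on the convex hull of $\operatorname{supp}\pi$. Then*

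$$E\|f-c_0\|^2\le v(1-\varepsilon)+2bs/\varepsilon .$$

*Proof.* Apply Lemma 1 with $t=1-\varepsilon$, and let $w$ be the law of $c$. By (3),

$$\Gamma:=E\,\mathsf D(f,c_0)-E\,\mathsf D(f,c)=E\,\mathsf D(c,c_0).$$

Lemma 1 gives $I(f;c)\le(1-\varepsilon)\Gamma$. The Gibbs variational inequality gives $E\log Z_w(f)\ge-E\,\mathsf D(f,c)-I(f;c)$, so that $\Gamma-I(f;c)\le s$. Hence $\Gamma\le s/\varepsilon$, and

$$E\|f-c_0\|^2=E\|f-c\|^2+E\|c-c_0\|^2\le v(1-\varepsilon)+2b\Gamma.\qquad\square$$

The next lemma provides a rough first estimator by the method of [Le Cam, 1973].

**Lemma 3.** *Let $\theta=a\varepsilon/(128b)$. From a process with intensity $\varepsilon f$, one can build an estimator $f_0$ with finitely many values such that $\|f_0-f\|^2\le C(1+v(\theta))$ with probability at least $1-\alpha/10$, for every $f\in\mathcal S$.*

*Proof.* Let $r^2=8v(\theta)+1$, and take a maximal $r$-separated subset of $\mathcal S$. It is finite by (VC).

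Suppose that $M$ of its points lie within distance $x$ of some $g$. Apply Lemma 1, with $t=\theta$, to the uniform law on these points. Then $I(f;c)\le\theta x^2/(2a)$, and $P(\|f-c\|\ge r/2)\le1/2$ by Markov's inequality. Fano's inequality yields $M\le4e^{\theta x^2/a}$.

Let $f_0$ maximise the likelihood $\ell_\varepsilon$ of the given process over the separated set, and let $g_0$ be a point of this set within $r$ of $f$. For $y=\|g-g_0\|\ge8br/a$,

$$\log E_fe^{(\ell_\varepsilon(g)-\ell_\varepsilon(g_0))/2}=\varepsilon\int\Big[-\tfrac12(\sqrt g-\sqrt{g_0})^2+\big(\sqrt{g/g_0}-1\big)(f-g_0)\Big]d\nu\le-\frac{\varepsilon y^2}{16b}.$$

So the probability that $x\le\|f_0-g_0\|<2x$ is at most $4e^{-\varepsilon x^2/(32b)}$ when $x\ge8br/a$. Sum over $x=2^iCr$, $i\ge0$, with $C$ large. □

### 5.2 Two draws from the posterior

Fix $K\ge3$ and a function $f_0$, and put $\sigma=\sqrt{K\log K}$. Let π be finitely supported on the part of $\mathcal S$ in the ball $\mathcal B=\{g:\|g-f_0\|^2\le K\}$. Draw $f\sim\pi$, then $N\sim P_f$, then $f'$ from the posterior given $N$. The pair $(f,f')$ is exchangeable.

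Let $m(f,h)$ be the pointwise median of $f$, $h$ and $f_0$. It belongs to $\mathcal B$ and is symmetric in $f$ and $h$. Define

$$X(f,h)=\langle f-m(f,h),\,m(f,h)-h\rangle,\qquad\gamma(f,h)=\mathsf D(h,f_0)-\mathsf D(h,m(f,h)),$$

$$p(f,h)=\pi\big\{h':\ \|m(f,h')-m(f,h)\|\le1,\ |\gamma(f,h')-\gamma(f,h)|\le1\big\}.$$

The integrand of $X$ is nonnegative, and $0\le\gamma\le CK$. On $\mathcal B$, the maps $g\mapsto\mathsf D(f,g)$ and $g\mapsto\int(h-g)(f-g)/g\,d\nu$ are $C\sqrt K$-Lipschitz.

For fixed $f$, the class $\{m(f,h)-f_0:h\in\mathcal S\}$ has pseudo-dimension at most $d$ and envelope $|f-f_0|$. By (VC), the support of π splits into at most $K^C$ cells $A_j(f)$, on each of which $m(f,\cdot)$ and $\gamma(f,\cdot)$ vary by at most 1. Choose one median $m_j(f)$ from each cell.

The median is useful because $f$ determines it up to $K^C$ choices, and so does $h$.

**Lemma 4.** *Let $w$ be any finitely supported probability on $\mathcal B$, and write $m=m(f,f')$. With probability at least $1-5K^{-3}$,*

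$$\Theta(f,f'):=\log p(f,f')-\mathsf D(f,m)-X(f,f')/b\ \ge\ \log Z_w(f)-C\sigma.\tag{5}$$

*The constant does not depend on π or $w$.*

*Proof.* Condition on $f$. For $h\in A_j$, (4) and the Lipschitz bound give

$$E_fe^{\ell(h)-\ell(m_j)}\le e^{-X(f,h)/b+C\sqrt K}.$$

By Markov's inequality, outside an event of probability $K^{-3}$,

$$\sum_j\frac1{\pi(A_j)}\sum_{h\in A_j}\pi(h)\,e^{\ell(h)-\ell(m_j)+X(f,h)/b}\le e^{C\sigma}.$$

By (4) and (B), outside another event of probability $K^{-3}$, we have $\ell(m_j)-\ell(f)\le-\mathsf D(f,m_j)+C\sigma$ for all $j$. Since $p(f,h)\ge\pi(A_j)$ on $A_j$, these two bounds give

$$\sum_h\pi(h)\,e^{\ell(h)-\ell(f)-\Theta(f,h)}\le e^{C\sigma}.\tag{6}$$

We now bound the normalising constant of the posterior from below. Under the marginal law of $N$, the ratio $\sum_gw(g)e^{\ell(g)}/\sum_h\pi(h)e^{\ell(h)}$ has mean 1. It is therefore at most $K^3$ outside an event of probability $K^{-3}$.

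Let $u$ be the average of $\log(g/f)$ with weights $w(g)e^{-\mathsf D(f,g)}/Z_w(f)$. It depends on $f$ only, it is bounded, and $\|u\|\le C\sqrt K$. By (4), Jensen's inequality and (B), outside an event of probability $K^{-3}$,

$$\sum_gw(g)e^{\ell(g)-\ell(f)}\ge Z_w(f)\exp\int u\,(dN-f\,d\nu)\ge Z_w(f)e^{-C\sigma}.$$

Outside these four events, (6) shows that the posterior mean of $e^{-\Theta(f,\cdot)}$ is at most $e^{C\sigma}/Z_w(f)$. A last use of Markov's inequality gives (5). □

### 5.3 Proof of Proposition 1

Write $v=v(1+\varepsilon)$. We may assume that $v$ exceeds a large constant, since otherwise the bound is negative for $C$ large.

Take a $(1+\varepsilon)L$-sub-Poisson prior with mean $c$ and $E\|f-c\|^2\ge v-1$. There is an integer $j\ge v-3$ such that the shell $\{j\le\|f-c\|^2<j+1\}$ has probability at least $1/(4j^3)$. Indeed, the shells with $j\ge\lfloor v\rfloor-2$ contribute at least 1 to the variance, whereas $\sum_{j\ge1}(j+1)/(4j^3)<1$.

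Let π be the prior conditioned on this shell. Apply Lemma 4 with $f_0=c$, $K=j+1$ and $w=\delta_c$. It gives

$$\log p(f,f')\ge-\gamma(f',f)-C\sigma .$$

On the other hand, every $h$ counted in $p(f,f')$ satisfies $\mathsf D(h,c)-\mathsf D(h,m)\ge\gamma(f,f')-C\sqrt K$. Applying (2) with $g=m$, and then Markov's inequality, we get

$$\log p(f,f')\le-(1+\varepsilon)\gamma(f,f')+C\sigma .$$

The same inequalities hold with $f$ and $f'$ exchanged. Adding them shows that $\gamma(f,f')+\gamma(f',f)\le C\sigma$ with probability at least $1-10K^{-3}$.

Since $m$ lies between $c$ and $f$,

$$\gamma(f',f)=\mathsf D(m,c)+\int(f-m)\log\frac mc\,d\nu\ge\frac{\langle m-c,f-c\rangle}{2b}.$$

Moreover, $(f-c)(f'-c)\le(m-c)(f-c)+(m-c)(f'-c)$ pointwise. Hence $\langle f-c,f'-c\rangle\le C\sigma$, and

$$P\big(\|f-f'\|^2\ge2j-C\sigma\big)\ge1-10K^{-3}.\tag{7}$$

Consider a multiple test with FWER at most α and FWSR less than $r$. Among the accepted points of $\operatorname{supp}\pi$, keep those that are within $d_2$-distance $r$ of all the accepted ones. The resulting set has diameter at most $r$ and contains $f$ with probability at least $1-\alpha-\beta$. A $(1-\alpha)$-confidence set of diameter $r$ has the same two properties.

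Given the data, $f$ and $f'$ are independent and identically distributed. So both belong to this set with probability at least $(1-\alpha-\beta)^2$. By (7),

$$Lr^2\ge2j-C\sqrt{(j+1)\log(j+1)}.$$

The right-hand side increases with $j$ for large $j$, and $j\ge v-3$. □

### 5.4 Proof of Theorem 1

By (1), it suffices to bound $\mathcal L_\alpha$ for an arbitrary level α. We prove the bound with $3\varepsilon$ in place of ε, for $\varepsilon<1/6$. Put $\alpha'=\alpha/10$.

We may assume that $\mathcal S$ is finite. Indeed, (VC) provides a finite ξ-net with $\xi\le1$ so small that each $P_f$ is within total variation $\alpha'$ of the law at its nearest net point. Passing to the net does not increase $V$. At the end we enlarge the confidence set by ξ, which adds at most $C\sqrt K$ to its squared diameter.

**Step 1: two posterior draws are close.** In the setting of Section 5.2, we claim that

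$$P\big(\|f-f'\|^2>2v(1-\varepsilon)+C\sigma\big)\le10K^{-3}.\tag{8}$$

Draw $h\sim\pi$ and then one of the medians $m_j(h)$ uniformly. Let $w_0$ be the law of the result. If $h$ is counted in $p(f,f')$, then $m(h,f)=m(f,h)$ is within 1 of $m=m(f,f')$, so some $m_j(h)$ is within 2 of $m$. Therefore

$$w_0\{g:\|g-m\|\le2\}\ge K^{-C}p(f,f').\tag{9}$$

Put $s=C_1\sigma$, with $C_1$ to be chosen, and $R=v(1-\varepsilon)+2bs/\varepsilon$. For $g\in\operatorname{supp}w_0$, let

$$F_g=\{h\in\operatorname{supp}\pi:\ \|h-g\|^2>R\}.$$

By Lemma 2, for every prior on $F_g$ there is a $w$ on the convex hull of $\operatorname{supp}\pi$ such that $E[\mathsf D(h,g)+\log Z_w(h)]>s$. This expression is linear in the prior and concave in $w$. The minimax theorem thus gives a finitely supported $w_g$ with

$$Z_{w_g}(h)\ge e^{s-\mathsf D(h,g)}\quad\text{for all }h\in F_g.\tag{10}$$

If $F_g$ is empty, take $w_g=\delta_g$.

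Apply Lemma 4 to $w=\frac12w_0+\frac12\sum_gw_0(g)w_g$. By (9),

$$Z_w(f)\ge p(f,f')\,e^{-\mathsf D(f,m)-C\sigma},$$

so (5) implies $X(f,f')\le C\sigma$.

If $\|f-m\|>\sqrt R+2$, then $f\in F_g$ for every $g$ counted in (9). In that case (10) gives

$$Z_w(f)\ge p(f,f')\,e^{s-\mathsf D(f,m)-C\sigma}.$$

This contradicts (5) when $C_1$ is large, because the other constants do not depend on $C_1$. As also $\|f-m\|^2\le K$, we obtain $\|f-m\|^2\le R+C\sqrt K$.

By exchangeability the same bound holds for $f'$. The identity

$$\|f-f'\|^2=\|f-m\|^2+\|f'-m\|^2+2X(f,f')$$

proves (8).

**Step 2: an estimator on the ball.** Write the threshold in (8) as $2R'$, and assume that $K$ exceeds a constant depending on α. Let Π be the posterior. With probability at least $1-\alpha'$, the pairs at squared distance more than $2R'$ have $\Pi\otimes\Pi$-mass at most $K^{-2}$. On this event, every probability $Q\le\Pi/\alpha'$ satisfies

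$$\operatorname{Var}(Q)=\tfrac12E_{Q\otimes Q}\|h-h'\|^2\le R'+1.$$

Let $Q^*$ maximise the variance among these $Q$, and let $\hat c$ be its mean. Differentiating along $(1-t)Q^*+tQ$ gives

$$E_Q\|h-\hat c\|^2\le\operatorname{Var}(Q^*)\le R'+1.$$

So the set $\{h:\|h-\hat c\|^2>R'+1\}$ has posterior mass less than $\alpha'$. Otherwise, conditioning Π on it would contradict the last display.

Thus, for every prior on $\mathcal S\cap\mathcal B$, some estimator satisfies $\|\hat c-f\|^2\le R'+1$ with probability at least $1-2\alpha'$. The parameter set is finite. Finitely many centres $\hat c$ also suffice, one for each subset that fits in a ball of this radius. By the minimax theorem, one randomised estimator achieves the bound with probability at least $1-3\alpha'$ for every $f\in\mathcal S\cap\mathcal B$.

**Step 3: removing the ball.** Thin $N$ into three independent processes $N_1,N_2,N_3$, in proportions $\varepsilon$, $1-2\varepsilon$ and ε. Apply Lemma 3 to $N_1$ to obtain $f_0$. Apply Step 2 to $N_2$, with $(1-2\varepsilon)L$ in place of $L$ and with $K$ equal to a large multiple of $3+v(\theta)$. With probability at least $1-4\alpha'$,

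$$\|\hat c-f\|^2\le R_*:=v(1-3\varepsilon)+C\sigma .$$

Note that $R_*\le CK$.

**Step 4: the confidence set.** For $h,h'\in\mathcal S$, let $u_{h,h'}$ be the pointwise median of $h-\hat c$, $\hat c-h'$ and $0$. Then $u_{h',h}=-u_{h,h'}$. Let $\mathcal C$ consist of those $h\in\mathcal S$ for which

$$\|h-\hat c\|^2\le R_*\quad\text{and}\quad\max_{h'\in\mathcal S}\Big|\int u_{h,h'}\,(\varepsilon^{-1}dN_3-h\,d\nu)\Big|\le C_2\sqrt K .$$

The class $\{-u_{f,h'}:h'\in\mathcal S\}$ has pseudo-dimension at most $d$ and envelope $|f-\hat c|$. By (VC) and Markov's inequality, $f\in\mathcal C$ with probability at least $1-5\alpha'$ when $C_2$ is large.

If $h,h'\in\mathcal C$, then $\langle u_{h,h'},h-h'\rangle\le2C_2\sqrt K$. Pointwise, $u_{h,h'}(h-h')\ge(h-\hat c)(\hat c-h')$. Consequently

$$\|h-h'\|^2\le2R_*+4C_2\sqrt K .$$

This is the required bound on the diameter. □

### 5.5 Proof of Proposition 2, and a lower bound for $V$

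Let π be $L$-sub-Poisson with mean $c$, and suppose that $v=E\|f-c\|^2\ge1$. Let $J$ be the least integer $j\ge0$ with $\|f-c\|^2\le2^jv$. Then $E2^J\le3$, so the entropy of $J$ is at most $\log6<2$.

Cover the part of $\mathcal S$ in each of these balls as in the definition of $\mathcal E_\eta(L)$, and clip the centres to $[a,b]$. This gives a random centre $g$ with

$$I(f;g)\le\mathcal E_\eta(L)+2,\qquad E\|f-g\|^2\le3\eta^2v.$$

By (2) and the Donsker–Varadhan inequality, $E\,\mathsf D(f,c)-E\,\mathsf D(f,g)\le I(f;g)$. The result follows from (3). □

The next lemma supplies all the lower bounds for $V$ that we need. Its objects depend on $L$, except for $k$.

**Lemma 5.** *Let $f\sim\pi$, where π is finitely supported on $\mathcal S$. Suppose that $f$ and a fixed $f_0$ take values in $[b-\delta,b]$, with $\delta\to0$. Suppose also that $y=(f-f_0)/\sqrt b$ satisfies*

$$\Big\|y-\sum_{l=1}^k\sqrt{2\log M_l}\;e_{l,X_l}\Big\|\le1,$$

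*where the $e_{l,x}$ are orthonormal and $P(X_l=x\mid X_1,\dots,X_{l-1})\le1/M_l$ for all $x$. If $\Lambda=\sum_l\log M_l\to\infty$, then $v(1-\varepsilon)\ge(2b-o(1))\Lambda$ for every fixed ε.*

*Proof.* Let $g$ be in the convex hull of $\operatorname{supp}\pi$, and put $u=(g-f_0)/\sqrt b$. Then $\|u\|^2\le C\Lambda$. Applying (3) on the interval $[b-\delta,b]$ gives

$$\mathsf D(f,f_0)-\mathsf D(f,g)\le\langle y,u\rangle-\|u\|^2/2+o(\Lambda).$$

Call $(l,x)$ heavy if $|\langle u,e_{l,x}\rangle|>1$. At most $C\Lambda$ pairs are heavy. Let $T$ be the set of those $l$ for which $(l,X_l)$ is heavy. The right-hand side above is at most $\sum_{l\in T}\log M_l+o(\Lambda)$, and

$$P(T=T_0)\le\prod_{l\in T_0}\frac{C\Lambda}{M_l}.$$

Therefore $Ee^{\mathsf D(f,f_0)-\mathsf D(f,g)}\le e^{o(\Lambda)}$, uniformly in $g$. By Jensen's inequality, Lemma 2 applies with $c_0=f_0$ and $s=o(\Lambda)$. Since $E\|f-f_0\|^2\sim2b\Lambda$, the claim follows. □

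To combine Lemma 5 with Proposition 1, we apply it at the scale $L(1+\varepsilon)/(1-\varepsilon)$ and then let ε tend to 0.

### 5.6 Proof of Theorem 2

**Upper bounds.** Suppose that $\mathcal G$ has VC dimension $d<\infty$. We may take $d\ge1$. By Sauer's lemma, the subgraphs of $\mathcal S$ have at most $(n+1)^{d+2}$ traces on $n$ points, so $\mathcal S$ has finite pseudo-dimension. We show that, uniformly in μ and for $L\ge3$,

$$\mathcal E_\eta(L)\le\log\log L+\log\Phi(C_\eta L,k_\eta)+C_\eta ,\tag{11}$$

where $C_\eta$ and $k_\eta$ do not depend on $L$.

We start with the shallow packing lemma (see [Mustafa, 2016]), whose proof is short. Take $M$ sets of $\mathcal G$ whose pairwise distances $\mu(G\triangle G')$ lie in $(\zeta t,2t]$. We may suppose that $\zeta t<\bar\mu:=\mu(\mathbb X)$. Draw $n=\lceil8d\bar\mu/(\zeta t)\rceil$ independent points from $\mu/\bar\mu$.

By [Haussler et al., 1994], there is a rule that recovers from the trace of $G$ on these points a set $\hat G$ with $E\mu(\hat G\triangle G)\le d\bar\mu/(n+1)$. This identifies $G$ among the $M$ sets with probability at least $3/4$. Fix one of the sets, $G_0$. With probability at least $3/4$, at most $72d/\zeta$ of the points lie in $G\triangle G_0$. For some sample, both events hold for at least half of the sets. Hence

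$$M\le2\,\Phi(n,72d/\zeta).\tag{12}$$

Now consider the members of $\mathcal S$ in a $d_2$-ball of radius $r\ge L^{-1/2}$. Those with $|y_1-y_0|\le\eta r$ are within $\eta r$ of a constant. Split the others into at most $C_\eta\log L$ groups, according to the sign and dyadic size of $y_1-y_0$.

Take a group with $y_1-y_0\in[\tau,2\tau)$; negative jumps are treated in the same way. Fix a member $f_1$ of the group, with region $G_1$. For another member $f$, with region $G$, the function $f-f_1$ is constant on each of the four cells generated by $G$ and $G_1$. Its value on $G\setminus G_1$ exceeds the other three values by at least τ. Its value on $G_1\setminus G$ is below the other three by at least τ.

The set $\{|f-f_1|\ge\tau/2\}$ has measure at most $t=16r^2/\tau^2$. It follows that one of $\mu(G\triangle G_1)$, $\mu(G)$ and $\mu(G^c)$ is at most $t$.

Apply (12), with $\zeta=\eta^2/64$, to each of these three families. Since $t\ge16/(b^2L)$, we find at most $6\Phi(C_\eta L,k_\eta)$ regions $G'$ such that every $f$ in the group is within $\eta r$ of one of the spaces $\operatorname{span}(\mathbb 1_{G'},\mathbb 1_{G'^c})$. These spaces have dimension at most 2, so the relevant ball in each is covered by $C_\eta$ balls of radius $\eta r$. Replacing η by $\eta/2$ proves (11).

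If $\mathfrak s<\infty$, take a minimal subcover of the union of the traces of size at most $k$. Each of its members has a point belonging to no other member, so there are at most $\mathfrak s$ of them. The union therefore has at most $\mathfrak sk$ points, and $\Phi(n,k)\le2^{\mathfrak sk}$.

If $\mathfrak s=\infty$, then $\Phi(n,1)=n+1$. Sauer's lemma gives $\Phi(n,k)\le(n+1)^d$, so $1\le\kappa\le d$. If $\mathcal G$ is finite, then $\mathcal E_\eta(L)$ is bounded, because $\mathcal S$ lies in finitely many planes.

Proposition 2 and Theorem 1 now give the upper bounds in cases 1 to 3, after letting η and ε tend to 0. The upper bound in case 4 is trivial.

**Lower bound in case 1.** Put mass $1/2$ on a point of a nontrivial $G$, and mass $1/2$ on a point outside it. For small $c_1>0$, the laws at $b$ and at $b-c_1L^{-1/2}\mathbb 1_G$ are at total variation distance less than $1-\alpha-\beta$. The second function is at distance at least $c_1L^{-1/2}/2$ from all constants. This proves the lower bound for each of the quantities in the theorem.

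**Lower bound in case 2.** We use a Ramsey argument, as in [Li et al., 2022]. Choose a point $x_1$ that splits $\mathcal G$, keep an infinite side, and pick $G_1$ on the other side. Repeat within the side that was kept. This gives labels $\epsilon_i\in\{0,1\}$ such that $\mathbb 1_{G_i}(x_i)\ne\epsilon_i$ and $\mathbb 1_{G_j}(x_i)=\epsilon_i$ for $j>i$.

By Ramsey's theorem, we may assume that all $\epsilon_i$ equal some ϵ and that $\mathbb 1_{G_i}(x_j)$ takes a single value for $i<j$. That value cannot be ϵ, since $\mathfrak s<\infty$. Thus, for every $M$, there are $M$ points on which $\mathcal G$ has all the nonempty initial segments as traces, after possibly reversing their order.

Take $M=\lfloor\log L/(2\log\log L)\rfloor$. Choose μ on these points so that the $i$-th segment $G_i$ has measure $(\log L)^{i-M}$. Let

$$f_i=b-\delta_i\mathbb 1_{G_i},\qquad\delta_i^2=\frac{2b\log M}{L\mu(G_i)}.$$

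Then $\max_i\delta_i\to0$. The functions $e_{1,i}=-\mathbb 1_{G_i\setminus G_{i-1}}/\|\mathbb 1_{G_i\setminus G_{i-1}}\|$, with $G_0=\varnothing$, are orthonormal, and

$$\big\|(f_i-b)/\sqrt b-\sqrt{2\log M}\,e_{1,i}\big\|^2\le C\,\frac{\log M}{\log L}\to0.$$

Lemma 5 applies to the uniform prior, with $k=1$ and $\Lambda\sim\log\log L$. Proposition 1 concludes.

**Lower bound in case 3.** Fix $k$, put $n=\lfloor L/\log^4L\rfloor$, and take $X$ and $G_0$ attaining $\Phi(n,k)$. Keep the traces of the most frequent size $k'$. By a random colouring of $X$ with $k'$ colours, a fraction of them depending only on $k$ have one point of each colour. View these as tuples $(x_1,\dots,x_{k'})$, that is, as the leaves of a tree.

We make this tree regular, working from the last level to the first. At level $l$, group the prefixes of length $l-1$ according to the dyadic size of their number of children. Keep the group with the most leaves, and trim each of its prefixes to the same number $M_l$ of children. Each level loses a factor of at most $2(1+\log_2n)$. Thus

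$$\Lambda=\sum_l\log M_l\ge\log\Phi(n,k)-O(\log\log n).$$

Put $\delta=1/\log L$, and give each point of colour $l$ the mass $2b\log M_l/(L\delta^2)$. The total mass tends to 0. Let $f=b-\delta\mathbb 1_G$, where $G$ corresponds to a uniformly chosen leaf, and let $f_0=b-\delta\mathbb 1_{G_0}$.

Lemma 5 applies, with signed normalised indicators of points as the $e_{l,x}$, and with the levels where $M_l=1$ omitted. By Proposition 1, taking $k=1$ gives the bound on the lower limit. Taking the supremum over $k$ gives the bound on the upper limit.

**Lower bound in case 4.** Put mass $1/n$ on each of $n$ shattered points, and give the points independent levels, uniform on $\{a,b\}$. Fix $L$ and let $n\to\infty$. The number of observed events stays bounded in probability. At the points with no event, the posterior levels are independent and asymptotically uniform. Hence $\|f-f'\|_2^2\to(b-a)^2/2$ in probability, and the last argument of Section 5.3 applies.

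**The hypotheses $H_B$.** The upper bounds follow from (1). Case 1 has already been treated. In the other cases the lower bounds were obtained on finite subclasses, so we restrict $\mathcal G$ to such a subclass.

Given a multiple test with FWSR less than $r$, choose a region $G'$ for which both $H_{G'}$ and $H_{G'^c}$ are accepted. With probability at least $1-\alpha-\beta$, such a region exists and λ is within $\sqrt2\,r$ of $\operatorname{span}(\mathbb 1_{G'},\mathbb 1_{G'^c})$. Estimate the two mean levels from an independent copy of $N$. This adds an expected squared error of at most $2b/L$.

We obtain a confidence set at scale $2L$, with error probability $(1+\alpha+\beta)/2$ and squared diameter at most $8r^2+C/L$. The lower bounds on the diameter therefore carry over to $r$, up to constants. □

### 5.7 Proof of Theorem 3

For $k=1$, the upper bound is case 2 of Theorem 2 for half-lines. The lower bound uses the same prior as in that case, with $G_i=(1-(\log L)^{i-M},1]$.

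Let $k\ge2$ and $q=\lfloor k/2\rfloor$. The subgraphs have polynomially many traces on $n$ points, so the pseudo-dimension is finite.

**Entropy bound.** We show that $\mathcal E_\eta(L)\le q\log L+C_\eta\log\log L$. After doubling the radius, it suffices to consider a $d_2$-ball of radius $r\ge L^{-1/2}$ centred at some $f_0\in\mathcal S$.

Call $0$, $1$ and the jumps of $f_0$ *anchors*. For $f$ in the ball, call its other jumps *free*. These points cut $[0,1]$ into pieces on which $f-f_0$ is constant. Order the pieces by $|f-f_0|$, breaking ties by position.

Each free point $t$ selects the larger of its two adjacent pieces in this order. Call the other endpoint of that piece the *parent* of $t$. Let $\tau_t$ be the least power of 2 that is at least $r$ and at least the value of $|f-f_0|$ on that piece. Then:

- the jump at $t$ has size at most $2\tau_t$;
- the distance from $t$ to its parent is at most $4r^2/\tau_t^2$;
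- if the parent $t'$ is free, then $\tau_{t'}\ge\tau_t$.

Following parents leads either to an anchor or to a pair of mutual parents. There are at most $q$ such pairs.

The parent relation and the numbers $\tau_t$ can be specified in $O((\log L)^k)$ ways. Fix a small $\zeta>0$. Locate one point of each mutual pair to within $\zeta r^2/\tau_t^2$, which takes at most $CL/\zeta$ choices per pair. Locate each remaining free point to within its own precision $\zeta r^2/\tau_t^2$, starting from the approximate position of its parent. This takes at most $C/\zeta$ choices per point.

Moving the free jumps to these positions changes $f$ by at most $2k\sqrt\zeta\,r$ in $d_2$. The moved function lies in a space of dimension at most $2k+1$ that is determined by the choices. Covering a ball in each such space proves the entropy bound. Proposition 2 and Theorem 1 then give the upper bound for $\mathcal H_{\rm all}$ and $\mathcal L_\alpha$.

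**Lower bounds.** Split $[0,1]$ into $q$ equal blocks. In each block, place $M=\lfloor L/\log^4L\rfloor$ disjoint slots of length $2b\log M/(L\delta^2)$, where $\delta=1/\log L$. They fit when $L$ is large. Independently in each block, lower the intensity from $b$ to $b-\delta$ on one uniformly chosen slot. Lemma 5, with $\Lambda\sim q\log L$, and Proposition 1 give the lower bound for $\mathcal H_{\rm all}$ and $\mathcal L_\alpha$.

For detection, shorten the slots by the factor $1-\varepsilon$. In each block, the likelihood ratio against the constant $b$ is an average of $M$ independent copies of a variable ξ with mean 1. Under the law tilted by ξ, the variable $\log\xi$ has mean $(1-\varepsilon+o(1))\log M$ and variance $O(\log M)$. Hence

$$E\big[\xi\,\mathbb 1\{\xi>M^{1-\varepsilon/2}\}\big]\to0.$$

The average of the variables truncated at $M^{1-\varepsilon/2}$ has variance at most $M^{-\varepsilon/2}$. So the mixture tends to $P_b$ in total variation. Its members are at squared $d_2$-distance $(1-\varepsilon+o(1))\,2bq\log L/L$ from the constants. This gives the lower bound for $\{H_{[0,1]}\}$, and hence for $\mathcal H_{\rm int}$.

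**Upper bound for $\mathcal H_{\rm int}$.** Use a fraction $1-\varepsilon$ of the data to build the confidence set of Theorem 1, at level $(\alpha\wedge\beta)/2$. Its squared diameter in $\|\cdot\|$ is at most $2R$, where

$$R=\frac{(2bq+o(1))\log L}{1-\varepsilon}.$$

By Jung's theorem, the set lies in a ball of radius $\sqrt R$ centred in its closed convex hull. By Maurey's sampling argument, an average $\hat c$ of $\lceil R\rceil$ members is within 2 of that centre. So $\hat c$ has $O(\log L)$ jumps, and $\|\hat c-f\|\le\rho:=\sqrt R+2$ on the coverage event.

For an interval $I$, let $u_I$ be $\hat c$ minus its mean over $I$, extended by 0 outside $I$. Put $\zeta=1/\log L$. Let $\mathcal I$ consist of the intervals whose endpoints are jumps of $\hat c$, or lie at distance $(1+\zeta)^i/L$ from a jump for some integer $i\ge0$. There are at most $(\log L)^C$ of them.

Let $N'$ be the remaining data, and put

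$$T_J=C\big(\|u_J\|\sqrt{\log\log L}+\log\log L\big).$$

By (B), for $C$ large and with probability at least $1-(\alpha\wedge\beta)/2$,

$$\Big|\varepsilon^{-1}\int u_J\,dN'-\langle u_J,f\rangle\Big|\le T_J\quad\text{for all }J\in\mathcal I.\tag{13}$$

Reject $H_I$ if $\varepsilon^{-1}\int u_J\,dN'>T_J$ for some $J\in\mathcal I$ contained in $I$. On the event (13), no true hypothesis is rejected, since $\langle u_J,f\rangle=0$ whenever $f$ is constant on $J$.

Now suppose that the coverage event and (13) hold, and that $H_I$ is accepted. Let ψ be $f$ minus its mean over $I$, extended by 0, and put $x=\|\psi\|=\sqrt L\,d_2(f,H_I)$. Then $\|\psi-u_I\|\le\rho$.

If $\hat c$ has no jump inside $I$, or if $\nu(I)<8$, then $\|u_I\|\le C$ and $x\le\rho+C$.

Otherwise, shorten each of the two end pieces of $\hat c$ in $I$ by at most ζ times its length plus $1/L$, so as to obtain some $J\in\mathcal I$. The removed part of $u_I$ has squared norm at most $\zeta\|u_I\|^2+2b^2$. Since $\nu(I\setminus J)\le\nu(J)$, recentring on $J$ changes the function by no more than this again. Thus

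$$\|u_I-u_J\|\le C\big(\sqrt\zeta\,(x+\rho)+1\big).$$

As $H_I$ is accepted, (13) gives

$$2T_J\ge\langle u_J,f\rangle=\langle u_J,\psi\rangle\ge x\Big(x-\rho-C\big(\sqrt\zeta\,(x+\rho)+1\big)\Big).$$

If $x\ge\rho$, dividing by $x$ yields $x-\rho\le C\sqrt\zeta\,x+C\sqrt{\log\log L}$.

In all cases $x\le(1+o(1))\rho$, uniformly over the accepted intervals. Letting $\varepsilon\to0$ completes the proof. □

## References

[Arias-Castro et al., 2005] Arias-Castro, E., Donoho, D. L., and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theory*, 51.

[Barron and Cover, 1991] Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 37.

[Birgé, 2007] Birgé, L. (2007). Model selection for Poisson processes. *IMS Lecture Notes Monogr. Ser.*, 55.

[Blahut, 1972] Blahut, R. E. (1972). Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inform. Theory*, 18.

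[Donoho et al., 1992] Donoho, D. L., Johnstone, I. M., Hoch, J. C., and Stern, A. S. (1992). Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. B*, 54.

[Fromont et al., 2016] Fromont, M., Lerasle, M., and Reynaud-Bouret, P. (2016). Family-wise separation rates for multiple testing. *Ann. Statist.*, 44.

[Fromont et al., 2022] Fromont, M., Grela, F., and Le Guével, R. (2022). Minimax and adaptive tests for detecting abrupt and possibly transitory changes in a Poisson process. arXiv:2106.04333.

[Fromont et al., preprint] Fromont, M., Grela, F., and Le Guével, R. Minimax multiple testing procedures for localising an abrupt change in a Poisson process with a known baseline intensity. Preprint.

[Gao et al., 2020] Gao, C., Han, F., and Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. *Ann. Statist.*, 48.

[Hanneke and Yang, 2015] Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. *J. Mach. Learn. Res.*, 16.

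[Haussler et al., 1994] Haussler, D., Littlestone, N., and Warmuth, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. *Inform. and Comput.*, 115.

[Jang and Walther, 2024] Jang, J. and Walther, G. (2024). Fast and optimal changepoint detection and localization using Bonferroni triplets. arXiv:2410.14866.

[Le Cam, 1973] Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1.

[Lee et al., 2025] Lee, D., Pernice, F., Rajaraman, A., and Zadik, I. (2025). The fundamental limits of recovering planted subgraphs. *Conference on Learning Theory*.

[Li et al., 2022] Li, G., Kamath, P., Foster, D. J., and Srebro, N. (2022). Understanding the eluder dimension. *Advances in Neural Information Processing Systems*.

[Mossel et al., 2023] Mossel, E., Niles-Weed, J., Sohn, Y., Sun, N., and Zadik, I. (2023). Sharp thresholds in inference of planted subgraphs. *Conference on Learning Theory*.

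[Mustafa, 2016] Mustafa, N. H. (2016). A simple proof of the shallow packing lemma. *Discrete Comput. Geom.*, 55.

[Rivera and Walther, 2013] Rivera, C. and Walther, G. (2013). Optimal detection of a jump in the intensity of a Poisson process or in a density with likelihood ratio statistics. *Scand. J. Stat.*, 40.

[van der Vaart and Wellner, 1996] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

[Verzelen et al., 2023] Verzelen, N., Fromont, M., Lerasle, M., and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.*, 51.

[Zhivotovskiy and Hanneke, 2018] Zhivotovskiy, N. and Hanneke, S. (2018). Localization of VC classes: beyond local Rademacher complexities. *Theoret. Comput. Sci.*, 742.
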